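# Near-Quadratic Cost of Multiscale Entanglement in Autoregressive Neural Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

Dilated recurrent neural network (RNN) wave functions reach distant spins along paths of logarithmic length, at a cost of $O(N\log N)$ per configuration. Their geometry resembles the multiscale entanglement renormalization ansatz (MERA), which suggests that they could replace quadratic-cost attention for logarithmically entangled states. Here we prove that no autoregressive architecture with fixed wiring can do so in general. For every $\delta>0$, we construct a scale-invariant MERA of constant bond dimension on $N$ qubits whose fidelity with any left-to-right autoregressive network of cost $NR$ is at most $\exp(-N^{1-\delta}/R)$, for $1\le R\le N^{1-\delta}$. The bound is unconditional and allows arbitrary nonlinear cells and arbitrary phases. It holds in every single-qubit basis, and after every local circuit of a prescribed constant depth. An upper bound valid for all MERA states matches its exponent up to $\delta$. In particular, dilated RNNs need almost linear width for a state specified by a constant number of parameters. A near-quadratic bound also holds for logarithmically entangled ground states of certain nearest-neighbor Hamiltonians.

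## I. Introduction

Autoregressive neural quantum states write a Born distribution as a product of conditional probabilities, and can therefore be sampled exactly [1, 2]. Their cost depends on how earlier spins are connected to later predictions. Recurrent networks use a linear number of connections, whereas dense attention uses a quadratic number. Ayub, Aboussalah and Hibat-Allah [3] proposed dilated RNNs [4] as a way to obtain long-range correlations at nearly the lower cost. They derived a power-law lower bound on correlations in a linearized model and recovered the critical Ising exponent numerically. They also compared dilation with the passage from matrix product states to MERA [5], and suggested that it should accommodate logarithmic corrections to the area law.

This comparison raises a precise question. Every matrix product state of constant bond dimension is an RNN wave function of constant width [6]. Is every MERA of constant bond dimension close to a dilated RNN of small width, or to some other autoregressive network of nearly linear cost? Simulating the tensor contraction gives only polynomial bounds [7].

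Known obstructions do not decide this question. Ref. [8] relates efficient representation to short-range conditional correlations, which depend on the basis. Ref. [9] bounds the memory at a cut from below by the mutual information, which is $O(\log N)$ for a MERA. Closest to the present work, Ref. [10] replaces mutual information by the entropy of the ensemble of conditional states. It also exhibits a state that has logarithmic entanglement across a cut but needs linear memory there, in a fixed basis. Such memory bounds never exceed $N$ bits. A dilated RNN of constant width already keeps order $N$ numbers in its delay lines, so they do not rule it out.

In this work, we answer the question negatively, with a nearly optimal exponent. We bound the information that a network must *read* during a short window of sites. Our MERA has many windows in which it may produce a sample from the Fourier spectrum of a large random table defined by earlier outcomes. A network with fixed wiring must deliver a constant fraction of the information in this table to most of these windows.

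Several ingredients have precedents. Summing information transfer over disjoint time intervals is a method from data-structure lower bounds [11]. Fourier sampling separates quantum from classical communication [12]. Propagating quantum information by measurements is the principle of Ref. [13], and selecting a measurement basis through redundant records is the principle of quantum Darwinism [14]. Our contribution is to realize the obstruction with a single pair of MERA tensors, at all scales and in all local bases at once.

## II. Methods

### A. Causal Neural Quantum States

We consider wave functions on $\sigma\in\{0,1\}^N$ of the form
$$
\psi(\sigma)=e^{i\phi(\sigma)}\sqrt{Q(\sigma)},\qquad Q(\sigma)=\prod_{i=1}^N Q(\sigma_i\mid\sigma_{<i}).
$$

A **causal network** is a finite directed acyclic graph with inputs $\sigma_1,\dots,\sigma_N$. Every other vertex computes an arbitrary function of its in-neighbors. For each $i$, a sink $o_i$ returns $Q(\cdot\mid\sigma_{<i})$, and there is no path from $\sigma_j$ to $o_i$ when $j\ge i$. One further sink returns $\phi$. Each vertex that is not a sink holds a bit string of fixed length. The **cost** is the total number of bits carried by all edges. Computation inside a vertex is free, and weights need not be shared.

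This model includes masked convolutions, state-space models, and attention with any fixed sparsity pattern, all at finite precision. It also includes dilated RNNs,
$$
h_i^{(l)}=F_{i,l}\big(h^{(l)}_{i-s_l},\,h_i^{(l-1)}\big),\qquad h_i^{(0)}=\sigma_{i-1},\qquad 1\le l\le L, \tag{1}
$$
where variables with nonpositive site index are zero and the logit of $\sigma_i$ is a function of $h_i^{(L)}$. With width $d_h$ and $b$ bits per coordinate, their cost is $O(NLd_hb)$. Ref. [3] takes $s_l=2^{l-1}$ and $L\le\lceil\log_2N\rceil$.

For an interval $I$, consider families of probability laws on $\{0,1\}^I$ such that, for every prefix, $Q(\sigma_I\mid\sigma_{<I})$ agrees pointwise with some member within a factor $1.01$. The **load** of $I$ is the base-two logarithm of the size of the smallest such family. The loads of disjoint intervals sum to at most the cost (Lemma 1).

We write $\mathrm{BC}(P,Q)=\sum_\sigma\sqrt{P(\sigma)Q(\sigma)}$ for the Bhattacharyya coefficient. It cannot decrease when variables are discarded. If $P$ is the Born law of $\Phi$, then $|\langle\psi|\Phi\rangle|\le\mathrm{BC}(P,Q)$. A **depth-$D$ circuit** consists of $D$ layers of disjoint one-qubit and nearest-neighbor two-qubit gates.

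### B. A Scale-Invariant MERA

A layer of a $B$-ary MERA maps each site isometrically to a block of $B$ sites. It then applies a two-site unitary, the disentangler, across each boundary between blocks. The MERA is scale invariant if the same two tensors are used everywhere. Starting from one site, $\ell$ layers give $B^\ell$ sites. We index the sites of all layers by the vertices of a $B$-ary tree, with leaves at height $0$. The vertices of one height form a row.

Let $B\ge8$ be a power of two, and let $G$ be a vector space over $\mathbb F_2$ with $B^K$ elements. The constants $B$ and $K$ are fixed in Appendix A.

**A classical process.** Each vertex $v$ receives a *record*
$$
x_v=(\tau_v,u_v,c_v,g_v)\in\mathcal X=\{\mathsf O,\mathsf T,\mathsf W,\mathsf V,\mathsf P\}\times G\times\{0,1\}\times G,
$$
consisting of a type, a digit, a flag and a link. The top record is $(\mathsf O,0,1,0)$. Types are generated as follows, with independent random choices.

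| Parent | Children |
|---|---|
| $\mathsf O$ | Child 4 is $\mathsf T$. The others are $\mathsf O$. |
| $\mathsf T$ | One child, uniform among $2,\dots,B$, is $\mathsf T$ or $\mathsf W$ with equal probability. The others are $\mathsf P$. |
| $\mathsf W$ | Child 1 is $\mathsf W$ or $\mathsf V$ with equal probability. The others are $\mathsf P$. |
| $\mathsf V$ | Child 1 is $\mathsf V$. The others are $\mathsf P$. |
| $\mathsf P$ | All are $\mathsf P$. |

The other entries obey three rules.

- The digit $u_v$ is independent and uniform for types $\mathsf P$ and $\mathsf W$. Otherwise it is $0$.
- If $v$ is the first child of a $\mathsf P$ vertex $v'$, then $c_v=c_{v'}\mathbf 1[u_{v'}=0]$. Otherwise $c_v=1$.
- Let $v^-$ be the left neighbor of $v$ in its row. If neither has type $\mathsf O$ and $v^-$ does not have type $\mathsf W$, they are *linked* and $g_v=u_v+u_{v^-}$. Otherwise $g_v=0$.

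**The tensors.** A site has a record register with basis $\mathcal X$ and a transit register with basis $\mathcal X\cup\{\varnothing\}$. The top transit register is $\varnothing$. Let $\mathcal H$ be the Hadamard transform on the digit and flag of a record. The isometry acts on $|x\rangle|y\rangle$ in three steps.

1. It prepares the children's types, digits and flags in superposition, with amplitudes equal to the square roots of their probabilities given $x$. Their links are set to zero.
2. It puts $\mathcal H|x\rangle$ in the transit register of child 1, $|y\rangle$ in those of children 2 and 3, and $|\varnothing\rangle$ in the others.
3. On each pair of adjacent children, it applies the permutation that adds $u_v+u_{v^-}$ to $g_v$ if the pair is linked.

Step 2 makes the images of distinct basis states orthogonal, so the map is an isometry. The disentangler is the permutation of step 3.

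**Encoding in qubits.** Lemma 2 provides orthonormal *fingerprints* $\varphi_y$ on a constant number of qubits. Their measurement statistics remain distinct after every depth-$D$ circuit. We encode each site in $p$ consecutive qubits, writing the record in binary and the transit value $y$ as $\varphi_y$. Conjugating the tensors by this encoding, and extending them to the unused subspaces, gives a scale-invariant MERA of bond dimension $2^p$. Its state on $N=pB^\ell$ qubits is denoted $\Psi_N$.

Explicitly, let $\pi$ be the law of the classical process. Up to fixed factors $\varphi_\varnothing$,
$$
\Psi_N=\sum_{(x_v)}\sqrt{\pi((x_v))}\ \bigotimes_{v\text{ leaf}}|x_v\rangle\bigotimes_{v\text{ not a leaf}}\mathcal E_v\mathcal H|x_v\rangle . \tag{2}
$$
For a vertex $v$ at height $k$, we have $\mathcal E_v|y\rangle=\varphi_y^{\otimes2^{k-1}}$. **All fingerprints of $v$ lie below its first child.** Measuring which fingerprint is present gives the *label* $z_v=(\tau_v,\hat u_v,\hat c_v,g_v)$, where hats denote Hadamard-basis outcomes.

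### C. Fourier Sampling Inside a Short Window

We describe the mechanism here and give the proof in Appendix B. The links reveal the digits along a row up to one common shift. A band of $m$ rows therefore carries an unobserved variable $a\in G^m$ horizontally. The flags test whether $a$ equals various random addresses. Measuring them in the Hadamard basis leaves $a$ unobserved, but multiplies its amplitude by a random sign $f(a)$.

A run of $\mathsf W$ vertices cuts these rows at a random location. The outcomes there form a sample from $\hat f^{\,2}$, where
$$
\hat f(s)=\frac1n\sum_{a\in G^m}f(a)(-1)^{s\cdot a},\qquad n=B^{Km}.
$$
Approximating this law takes order $n$ bits about the past. Yet the sample appears within $B^{4m}=n^{4/K}$ sites. For large $K$, the required information per site is almost $n$.

## III. Results

### A. MERA States

**Theorem 1.** *For every $\delta\in(0,1)$ and integer $D\ge1$, there is a scale-invariant MERA of constant bond dimension with the following property for all sufficiently large $N=pB^\ell$. Let $1\le R\le N^{1-\delta}$. For every depth-$D$ circuit $U$ and every causal network $\psi$ of cost at most $NR$,*
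$$
|\langle\psi|U|\Psi_N\rangle|^2\le\exp\!\big(-N^{1-\delta}/R\big). \tag{3}
$$
*The same bound holds under either or both of the following changes.*

*(a) Any number of spectator qubits, in any joint pure state, are inserted between the sites or at the ends. Here $N$ still counts only MERA qubits.*

*(b) The cost assumption is replaced by the assumption that the loads of any disjoint intervals, each containing at most $N^\delta$ MERA qubits, sum to at most $NR$.*

Taking $R=N^{1-2\delta}$ with $\delta<1/2$, networks of cost $N^{2-2\delta}$ have fidelity at most $\exp(-N^\delta)$. By (a), the hard state can also be given exact critical Ising correlations, by interleaving it with an Ising ground state.

The dependence on $R$ is nearly optimal in this cost model.

**Proposition 2.** *Suppose that every interval $I$ of a pure state $\Phi$ has entanglement entropy at most $A\ln(2|I|)$. For every integer $R\ge1$, some causal network of cost at most $NR$ satisfies*
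$$
|\langle\psi|\Phi\rangle|^2\ge\exp\big(-A\lceil N/R\rceil\ln 2R\big).
$$

*Proof.* Divide the chain into $\lceil N/R\rceil$ blocks of length at most $R$. Let $Q$ be the product of the block marginals of the Born law $P$. Each $o_i$ reads at most $R-1$ spins. The phase sink reads all $N$ spins and returns the exact phase. By Jensen's inequality,
$$
-2\ln\mathrm{BC}(P,Q)\le D_{\rm KL}(P\|Q).
$$
The right side is the sum, over blocks, of the mutual information between a block and all earlier blocks. Holevo's bound limits each term to the entanglement entropy of that block. ∎

Every MERA of constant bond dimension satisfies the hypothesis [5], also after a constant-depth circuit. For $U\Psi_N$ and $0\le\alpha\le1-\delta$, the best fidelity $F$ at cost $N^{1+\alpha}$ therefore obeys
$$
N^{1-\alpha-\delta}\le-\ln F\le O(N^{1-\alpha}\log N).
$$

### B. Dilated RNN Wave Functions

The bound applies to every dilation schedule, and it survives exact real arithmetic.

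**Corollary 3.** *Let $\delta<1/3$. Suppose that a network of the form (1), with $L\le N^\delta$, has fidelity greater than $\exp(-N^\delta)$ with $U\Psi_N$.*

*(i) If hidden coordinates have $b$ bits, then $Ld_hb=\Omega(N^{1-2\delta})$.*

*(ii) If hidden states are real vectors in $[-1,1]^{d_h}$, and cells and logits are $\Lambda$-Lipschitz in the maximum norm with $\Lambda\ge2$, then $Ld_h\log\Lambda=\Omega(N^{1-3\delta})$.*

*Proof.* Take $R=N^{1-2\delta}$ in Theorem 1. For (i), the cost is $O(NLd_hb)$. For (ii), Lemma 1 bounds the sum of loads in Theorem 1(b) by $O(N^{1+\delta}Ld_h\log\Lambda)$. ∎

Part (ii) covers the gated recurrent units of Ref. [3], whose Lipschitz constants are polynomial in the width and the weights. With logarithmic depth and polynomially bounded weights, they need width $N^{1-3\delta-o(1)}$.

### C. Ground States of Local Hamiltonians

**Corollary 4.** *For every $\delta\in(0,1)$ and $D\ge1$, there are nearest-neighbor chains on $M\to\infty$ qubits, with a constant number of qubits per site and bounded interactions, such that:*

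1. *The ground state $\Phi$ is unique, and the gap is at least $1/\mathrm{poly}(M)$.*
2. *Every interval has entanglement entropy $O(\log M)$.*
3. *For every depth-$D$ circuit $U$, every causal network of cost at most $M^{2-\delta}$ has fidelity at most $M^{-\Omega(1)}$ with $U\Phi$.*

We use the history-state construction of Ref. [15, Secs. 2 and 4], with all inputs treated as ancillas and the output penalty omitted. Its input is a circuit on $k$ qudits with $T$ rounds, each a left-to-right staircase of nearest-neighbor gates, the first and last rounds being trivial. Its output is a nearest-neighbor Hamiltonian on $kT$ sites of bounded dimension, with gap $1/\mathrm{poly}(kT)$.

The unique ground state is a uniform superposition of $\mathrm{poly}(kT)$ orthogonal snapshots. Each snapshot is a clock pattern in the standard basis, together with the current state of the qudits in their original order. Each round accounts for a fraction $O(1/T)$ of the snapshots. Ref. [15] uses data qubits, and replacing them by qudits changes only the local dimension. We store clock and data on separate qubits of a site and penalize unused site states.

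*Proof.* Take $\Psi_N$ from Theorem 1 with parameter $\delta/4$. We first prepare it in $O(\log N)$ rounds on $O(N)$ qudits. Give vertex $i\ge0$ of row $k$ the starting position $2B^\ell+(i-2)B^k$. One staircase carries each site of this row a distance $B^k$ to the right. It applies each disentangler when the left partner reaches the right partner's starting position. A second staircase applies the isometries and carries the children to their starting positions. These moves are also rightward, since $(Bi-2)B^{k-1}\ge(i-1)B^k$. Only $O(B)$ sites pass any position in a round, so qudits of constant dimension suffice.

Pad with trivial rounds until $T=\lceil N^{\delta/4}\rceil$, giving $M=\Theta(N^{1+\delta/4})$. Only $O(\log N)$ nontrivial gates cross any cut. Each snapshot thus has polynomial Schmidt rank across every cut, and so does their sum. This proves item 2.

Snapshots before the end of the preparation have total weight $O(N^{-\delta/4}\log N)$. Each later snapshot is $\Psi_N$ with spectators. Since $M^{2-\delta}\le N^{2-\delta/2}$ for large $N$, Theorem 1(a) and the triangle inequality give
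$$
|\langle\psi|U|\Phi\rangle|\le O\big(N^{-\delta/8}\sqrt{\log N}\big)+\mathrm{poly}(N)\,e^{-N^{\delta/4}/2}.\qquad∎
$$

## IV. Conclusions

The efficient conversion of matrix product states into RNNs has no counterpart for MERA and dilated RNNs. Two constant-size tensors can define a state that forces nearly quadratic cost on every left-to-right autoregressive network with fixed wiring. Neither a different dilation schedule nor a local change of basis removes this cost.

The hard states are engineered, and the theorem concerns global fidelity. It does not conflict with accurate simulations of the Ising chain or of local observables. The branching number and bond dimension are large constants, and rotations of entire $p$-qubit sites are not covered. It remains open whether generic MERA states are hard, and what can be gained from a nonspatial generation order or from data-dependent memory access.

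## Appendix A: Parameters

Choose integers $K\ge14$ and $B=2^\beta\ge8$ such that
$$
\frac{10}{K-4}+\frac3\beta\le\frac\delta2 .
$$
Together with $D$, these fix the MERA. Given $N$ and $R$, let $m$ be the least integer with
$$
B^{(K-4)m}\ge2000\,pBR\,2^\ell, \tag{A1}
$$
and put $n=B^{Km}$ and $H=(K+6)m$. Then $m\to\infty$ with $N$, uniformly in $R$. Since $B^{(K-4)m}=O(R2^\ell)$ and $2^\ell\le N^{1/\beta}$,
$$
B^H2^\ell=O(RN^{\delta/2}),\qquad pB^{4m}=O(N^{8/(K-4)}). \tag{A2}
$$
For large $N$, it follows that $m\ge2$, $H<\ell$ and $pB^{4m}\le N^\delta$. Below, $o(1)$ refers to $m\to\infty$. It is uniform in the network, the circuit, the spectators and any earlier outcomes.

## Appendix B: Proof of Theorem 1

We allow spectators throughout and use only the load assumption (b), which follows from the cost assumption by Lemma 1. We bound the Bhattacharyya coefficient between the Born law and $Q$. The three lemmas are proved in the last subsection.

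### 1. Reduction to One Domain

A *domain* is the subtree rooted at the fourth child of an $\mathsf O$ vertex. Its root has a deterministic record and an empty transit register. In every row, its two outside neighbors have type $\mathsf O$, so no disentangler acts nontrivially across its boundary. The qubits of a domain thus form a tensor factor of $\Psi_N$.

There are $Z=(B-1)^{\ell-H-1}$ domains of height $H$. The *segment* of such a domain is the interval spanned by the leaves below its root's parent. These segments are disjoint. Summing over spins from right to left bounds the full Bhattacharyya coefficient by
$$
\prod_{\text{segments }S}\ \max_{\sigma_{<S}}\mathrm{BC}(P_S,Q_S). \tag{B1}
$$
Here $P_S$ and $Q_S$ are the Born and network laws on $S$ given $\sigma_{<S}$. The maximum is over prefixes of positive Born probability.

Fix a segment and a prefix. The projector onto the prefix, conjugated by $U$, extends at most $D<p$ qubits into $S$. It does not touch the domain. The conditional state before $U$ is therefore the original domain state tensored with some pure state of the other qubits.

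### 2. Measured and Decoded Labels

Call a vertex of the domain *high* if its height exceeds $m$. It has at least $2^m$ fingerprints. Decode its label by maximum likelihood from the outcomes on the interior qubits of these fingerprints, as in Lemma 2. Given the label, different fingerprints produce independent outcomes. The error probability is thus at most $|\mathcal X|(1-\gamma)^{2^m}$.

We define two laws on pairs $(z,\sigma_S)$, where $z$ lists the high labels.

- Under $\tilde P$, first measure the labels, then apply $U$ and measure $\sigma_S$.
- Under $\tilde Q$, draw $\sigma_S$ from $Q_S$ and decode $z$.

We claim that
$$
\mathrm{BC}(P_S,Q_S)\le\mathrm{BC}(\tilde P,\tilde Q)+\eta,\qquad
\eta=2|\mathcal X|B^H(1-\gamma)^{2^{m-1}}. \tag{B2}
$$

For a high vertex $v$, let $\Pi_y$ project onto $\mathcal E_v|y\rangle$. Let $\Pi'_y$ be the projector onto outcomes decoded as $y$, conjugated by $U$. Both act only on the fingerprint qubits of $v$. Compare the isometries $\sum_y\Pi_y\otimes|y\rangle$ and $\sum_y\Pi_y'\otimes|y\rangle$ on the range of $\mathcal E_v$. On $\mathcal E_v|y\rangle$, their difference has squared norm equal to twice the decoding error. Its operator norm is therefore at most $2|\mathcal X|(1-\gamma)^{2^{m-1}}$.

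There are at most $B^H$ high vertices, with disjoint fingerprints. Applying all isometries of the first kind, or all of the second kind, gives two vectors at distance at most $\eta$. Apply $U$ and measure the added registers and $\sigma_S$. The first vector yields $\tilde P$. The second yields $P_S$ together with decoded labels. The square roots of these laws have $\ell^2$ distance at most $\eta$, and Cauchy–Schwarz gives (B2).

### 3. The Law of a Window

Let $j$ range over the vertices of height $4m$ whose path from the domain root never takes a first child. The interval spanned by the leaves below $j$ is a *window*. Its *spine* consists of $j$, the ancestors of $j$ in the domain, and the leftmost descendants of $j$. We call $3m+1,\dots,4m$ the *key heights*.

Let $A_j$ be the event that the spine labels have type $\mathsf W$ at all key heights and type $\mathsf V$ at height $3m$. The transform $\mathcal H$ does not affect types or links, so these have their classical law under $\tilde P$. In particular, the events $A_j$ are disjoint under $\tilde P$, and
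$$
\tilde P(A_j)=2^{-m}(2B-2)^{-(H-4m)},\qquad \sum_j\tilde P(A_j)\ge2^{-H}. \tag{B3}
$$
On $A_j$, the spine has type $\mathsf T$ above the key heights and type $\mathsf V$ below them. All other vertices of the domain have type $\mathsf P$.

Define the following variables.

- $s\in G^m$ lists $\hat u_v$ for the spine vertices at key heights.
- $r\in G^{2m}$ lists $g_v$ for the spine vertices at heights $m+1,\dots,3m$.
- $X_j$ lists the outcomes in $S$ before the window, and the high labels whose fingerprints all precede the window.

The fingerprints for $s$, $r$ and $A_j$ lie inside the window. By the placement rule following (2), $X_j$ contains the labels of all high vertices left of the spine and of all spine vertices above $j$. Put $Y_j=(X_j,r)$.

**Claim.** *There is a function $f:G^m\to\{\pm1\}$, determined by $Y_j$, such that under $\tilde P(\cdot\mid A_j)$:*

*(i) the expected total variation distance between the law of $s$ given $Y_j$ and $\hat f^{\,2}$ is $o(1)$;*

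*(ii) the law of $f$ is within total variation distance $o(1)$ of the uniform law.*

*Proof.* Condition on $A_j$ and on all high links.

*Digits.* At a height above $m$ that is not a key height, all adjacent vertices of the domain are linked and the spine digit is zero. The links then determine all digits of the row. Those left of the spine are determined by $Y_j$.

At a key height $k$, the row is cut immediately to the right of the spine. On the left piece, which includes the spine, $u_v=a_k+\omega_v$. Here $a_k$ is the leftmost digit and $\omega_v$ is a sum of links up to $v$. The right piece, if nonempty, has its own free digit $a'_k$. All values of $(a,a')$ have equal amplitude in (2).

*Low vertices.* Let $\mathcal G$ be the event that every $\mathsf P$ vertex of height $3m$ has a nonzero digit, either itself or at one of its high leftmost descendants. This event is determined by the high links, and
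$$
\tilde P(\mathcal G^c\mid A_j)\le B^{H-3m}|G|^{-2m}=B^{(3-K)m}=o(1).
$$
A flag is a product of indicators $\mathbf 1[u=0]$ along a chain of $\mathsf P$ ancestors joined by first-child edges. On $\mathcal G$, any such chain from height $m$ to a key height contains a zero factor below the key heights. Hence the flags at height $m$ do not depend on $(a,a')$. The records of height at most $m$ are generated from the types and flags at height $m$ with fresh randomness. Their state is consequently a tensor factor that does not depend on $(a,a')$.

*Interference.* On $\mathcal G$, the amplitude of the high Hadamard outcomes is therefore proportional to
$$
\sum_{a,a'}\ \prod_{v\text{ high}}(-1)^{\hat u_v\cdot u_v+\hat c_vc_v}.
$$
The flag of a vertex depends only on digits on its own side of the spine. The product over vertices left of the spine is thus a function $f(a)$ determined by $Y_j$. We use this definition of $f$ also off $\mathcal G$. The vertices right of the spine contribute a function of $a'$ alone. Spine flags equal $1$, so the spine contributes $(-1)^{s\cdot a}$ up to an overall sign.

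The outcome probability is thus $\hat f(s)^2$ times a factor involving neither $s$ nor the Hadamard outcomes left of the spine. Parseval's identity $\sum_s\hat f(s)^2=1$ has two consequences on $\mathcal G$. Given all other high label entries, $s$ has law $\hat f^{\,2}$. Given only the links, the Hadamard outcomes left of the spine are independent and uniform.

*Proof of (i).* After the labels are measured, the state on $\mathcal G$ depends on $s$, up to a sign, only through the fingerprints that encode $s$. Outcomes before the window depend only on earlier qubits and on the first $D$ qubits of the window. The latter belong to its first leaf, whose fingerprint comes from a vertex of height $1$. These outcomes are therefore independent of $s$ given the other label entries. The distance in (i) is thus at most $\tilde P(\mathcal G^c\mid Y_j,A_j)$, whose expectation is $o(1)$.

*Proof of (ii).* Consider the vertices $v$ of height $4m$ that lie below the first child of the domain root and are not themselves first children. All are left of the spine and have $c_v=1$. Their number is
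$$
(B-1)B^{H-4m-2}\ge nB^m.
$$
Let $v_k$ be the leftmost descendant of $v$ at height $k$, with $v_{4m}=v$. The flag rule gives
$$
c_{v_{3m}}=\mathbf 1[a=\alpha_v],\qquad \alpha_v=(\omega_{v_k})_{3m<k\le4m}.
$$
Each $\omega_{v_k}$ is the digit of a distinct vertex, not leftmost in its row, plus the leftmost digit of that row. Given only $A_j$, the addresses $\alpha_v$ are therefore independent and uniform. They cover $G^m$ except with probability at most $ne^{-B^m}=o(1)$.

When the addresses cover $G^m$ and $\mathcal G$ holds, choose one $v$ for each address. Its uniform bit $\hat c_{v_{3m}}$ flips $f$ at that address and nowhere else. These bits are independent, so $f$ is exactly uniform. ∎

### 4. Loss of Overlap

Call a window *cheap* if its load is at most $n/1000$. To make the events disjoint under $\tilde Q$ as well, put $A_j^*=A_j\setminus\bigcup_{i<j}A_i$, with windows ordered from left to right. Let
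$$
\kappa_j=\mathrm{BC}\big(\tilde P(s\mid Y_j,A_j^*),\ \tilde Q(s\mid Y_j,A_j^*)\big),
$$
with $\kappa_j=0$ if either conditional law is undefined. Retain only the index $j$ of the event that occurs, if any, together with $(Y_j,s)$. Cauchy–Schwarz then gives
$$
\mathrm{BC}(\tilde P,\tilde Q)^2\le1-\sum_j\tilde P(A_j)\Big(1-\mathbb E_{\tilde P}[\kappa_j^2\mid A_j]\Big). \tag{B4}
$$

Under $\tilde Q$, the variable $X_j$ is a function of the outcomes before the window, and it determines whether an earlier $A_i$ occurred. The variables $r,s$ and the event $A_j$ are functions of the outcomes inside the window.

For a cheap window, take the family of laws that defines its load. Condition each member on $A_j$ and on each of the $n^2$ values of $r$, whenever this is possible. This gives a fixed family $\mathcal N$ of at most $2^{n/1000}n^2$ laws of $s$. Every defined law $\tilde Q(s\mid Y_j,A_j^*)$ is pointwise at most $1.01^2\nu$ for some $\nu\in\mathcal N$.

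By part (ii) of the Claim and Lemma 3, the probability that $\mathrm{BC}(\hat f^{\,2},\nu)>0.9$ for some $\nu\in\mathcal N$ is at most
$$
2^{n/1000}n^2e^{-n/800}+o(1)=o(1).
$$
Changing one argument of $\mathrm{BC}$ by total variation distance $\epsilon$ changes its value by at most $\sqrt{2\epsilon}$. Part (i) therefore gives, for large $m$,
$$
\mathbb E_{\tilde P}[\kappa_j^2\mid A_j]\le(1.01\cdot0.9)^2+o(1)\le0.9 .
$$

Let $\theta_S$ be the fraction of windows of this domain that are cheap. It does not depend on the prefix. Since $H$ is linear in $m$, we have $\eta\le2^{-H}/80$ for large $m$. Equations (B2)–(B4) yield
$$
\mathrm{BC}(P_S,Q_S)\le1-2^{-H}\Big(\frac{\theta_S}{20}-\frac1{80}\Big). \tag{B5}
$$

The $Z$ domains contain $(B-1)^{\ell-4m-1}\ge2^{-\ell}B^{\ell-4m-1}$ disjoint windows in total. At most $1000NR/n$ of these are not cheap. By (A1), this is at most half of them, so $\sum_S\theta_S\ge Z/2$. Substituting (B5) in (B1) and squaring bounds the fidelity by
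$$
\exp\Big(-\frac{Z2^{-H}}{40}\Big)\le\exp\Big(-\frac{B^{\ell-1}}{40\,B^H2^\ell}\Big).
$$
By (A2), the quantity in the last exponent has magnitude $\Omega(N^{1-\delta/2}/R)$. This exceeds $N^{1-\delta}/R$ for large $N$, and Theorem 1 follows. ∎

### 5. Auxiliary Lemmas

**Lemma 1 (Loads).** *In a causal network, the loads of disjoint intervals sum to at most the cost. Under the assumptions of Corollary 3(ii), an interval of length $w$ has load $O\big(wLd_h(w+L)\log\Lambda\big)$.*

*Proof.* Ignore the phase sink and give $o_i$ time $i$. Give any other vertex the largest index of an input from which it can be reached, or time $0$ if there is none. Time does not decrease along edges. The vertices with time in $I$ are determined by $\sigma_I$ and by the bits on edges entering them from vertices of earlier time than $I$. Those bits depend only on $\sigma_{<I}$, so their number bounds the load. Disjoint intervals use disjoint sets of edges.

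For a real-valued network (1), the cells in an interval read one earlier spin and at most $wL$ earlier hidden vectors. Round those vectors to accuracy $\rho$. A path inside the interval passes through at most $w+L$ cells, so each logit changes by at most $\Lambda^{w+L+1}\rho$. The logarithm of the logistic function is 1-Lipschitz. Taking $\rho=(\ln1.01)/(w\Lambda^{w+L+1})$ therefore preserves every probability on the interval within a factor $1.01$. Counting the rounded values proves the bound. ∎

**Lemma 2 (Fingerprints).** *For every $D$ and finite set $\mathcal Y$, there are $\gamma>0$ and orthonormal states $(\varphi_y)_{y\in\mathcal Y}$ on a block of more than $2D$ qubits with the following property. Place the block in a chain and apply any depth-$D$ circuit. Measure the interior of the block, meaning all but its first and last $D$ qubits. The outcome law depends only on $y$ and the circuit, and the laws for distinct $y$ have Bhattacharyya coefficient at most $1-\gamma$.*

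*Proof.* Choose $k$ such that $J=2^{k-2D}>16kD+1$. For a block of $k$ qubits, the light cone of the interior stays inside the block and contains at most $kD$ gates. There are finitely many gate layouts, each with at most $16kD$ real parameters. Each circuit splits the block's Hilbert space into $J$ nonzero orthogonal outcome subspaces.

Fix a unit vector $\varphi$. For one circuit, the vectors with the same outcome law as $\varphi$ form a product of $J$ spheres or points, of real dimension at most $2^{k+1}-J$. The union over all circuits is a semialgebraic set of dimension at most
$$
2^{k+1}-J+16kD<2^{k+1}-1.
$$
It has measure zero in the unit sphere. We can therefore choose the states successively so that no circuit gives two of them the same law. Compactness of the set of circuits gives $\gamma>0$. Finally, append the binary name of $y$ to make the states orthogonal. The additional outcomes cannot increase the Bhattacharyya coefficient. ∎

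**Lemma 3 (Random Fourier spectra).** *Let $f:G^m\to\{\pm1\}$ be uniform, and let $n=|G|^m$. For every fixed law $\nu$ on $G^m$,*
$$
\Pr\big[\mathrm{BC}(\hat f^{\,2},\nu)>0.9\big]\le e^{-n/800}.
$$

*Proof.* The function $\Gamma(f)=\sum_s|\hat f(s)|\sqrt{\nu(s)}$ is convex on $\mathbb R^n$. By Cauchy–Schwarz and Parseval's identity, it is $n^{-1/2}$-Lipschitz in the Euclidean norm. Since $n$ is even,
$$
\mathbb E|\hat f(s)|=2^{-n}\binom n{n/2}\le\sqrt{\frac2{\pi n}},
$$
and hence $\mathbb E\Gamma\le\sqrt{2/\pi}<0.8$. A convex 1-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ [16, Theorem 6.10]. Rescaling to $[-1,1]$ gives $\Pr[\Gamma>\mathbb E\Gamma+t]\le e^{-nt^2/8}$. Take $t=0.1$. ∎
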